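# The Data Cost of Being Fair: Minimax Rates for Learning Equitable Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

A policymaker who values parity as well as reward must usually run an experiment before choosing a policy. Chohlas-Wood, Coots, Zhu, Brunskill and Goel bounded the size of that experiment when the only penalized disparity is in spending, which can be computed without data. We treat their whole family of utilities, including penalties on disparities in *outcomes* across overlapping groups. For tabular rewards, we determine the minimax loss within a universal constant factor, for both static and adaptive experiments. The result holds at every sample size, for every context distribution, and for every choice of groups and penalty weights. The upper bounds allow any convex constraint on the policy, such as a budget. With $K$ actions and spending parity alone, the worst-case sample complexity is $\Theta(K(|\mathcal X|+\log\frac1\delta)/\epsilon^2)$ for adaptive experiments and $\Theta(K(|\mathcal X|\log K+\log\frac1\delta)/\epsilon^2)$ for static ones. For bounded linear rewards in dimension $d$, it is $\Theta((d\min\{d,\log K\}+\min\{d,K\}\log\frac1\delta)/\epsilon^2)$ for both.

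## 1 Introduction

Public agencies often have to learn who benefits from a scarce resource before deciding how to distribute it. Consider the example of Chohlas-Wood et al. (2021), in which a public defender offers clients rides to court. The office wants clients to appear, has a fixed budget, and dislikes disparities between demographic groups. Those authors combine these concerns in one utility and show that a linear program maximizes it.

They also ask how large a pilot study must be. Suppose there are $|\mathcal X|$ types of client, $K$ actions and $\sigma^2$-subGaussian noise. Their Theorem 1 states that

$$16\sigma^2\,\frac{|\mathcal X|K}{\epsilon^2}\,\ln\frac{4|\mathcal X|K}{\delta}\,\ln\frac{2|\mathcal X|}{\delta}$$

observations give an $\epsilon$-optimal policy with probability $1-\delta$. Their Theorem 2 gives $O(\sigma^2d^2/\epsilon^2)$ for linear rewards, subject to a second requirement that depends on the leverage of the features.

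Both theorems concern parity in spending. That penalty is a known function of the policy, so it cancels from the analysis. A penalty on unequal *appearance rates* belongs to the same family of utilities, but it depends on unknown treatment effects and does not cancel.

We find the amount of data needed for the entire family. In the tabular model, the upper and lower bounds differ by a universal constant. For spending parity, an adaptive experiment removes both logarithmic factors above and makes the dependence on $\log(1/\delta)$ additive. A static experiment pays exactly a factor $\log K$ on the leading term. Outcome parity has a further price, which we identify for every system of groups. We also obtain the optimal rate for linear rewards.

Section 2 discusses earlier work, and Section 3 sets up the problem. Section 4 states the bounds. Section 5 presents the adaptive procedure, and Section 6 describes what remains open. The longer proofs are in the appendices.

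## 2 Related Work

Our results connect pure exploration, bandits with concave objectives, and experimental design.

With one context and no constraints, the optimal sample complexity is $\Theta(K\log(1/\delta)/\epsilon^2)$ (Even-Dar et al., 2002; Mannor and Tsitsiklis, 2004). For unconstrained tabular contextual bandits, Li et al. (2022) prove an upper bound of order $K(|\mathcal X|\log K+\log\frac1\delta)\log(1/\epsilon)/\epsilon^2$ and a lower bound of order $K(|\mathcal X|+\log\frac1\delta)/\epsilon^2$. Shahverdikondori et al. (2026) show how the expected simple regret depends on the context distribution $p$, and the quantity $\sum_x\sqrt{p_x}$ already appears in their work. In these tabular problems an action can be chosen separately in each context. A budget or a parity penalty couples the choices, and the best policy may have to randomize.

Concave objectives and convex constraints are treated by Agrawal and Devanur (2014), Agrawal et al. (2016) and Do et al. (2022). Their guarantees are expressed through Lipschitz constants and contain logarithmic factors. They do not give matching bounds for a specified system of groups. Xue et al. (2026) study cumulative regret under an individual fairness constraint.

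For linear rewards, Zanette et al. (2021) give a static design using $\tilde O(d\beta/\epsilon^2)$ observations. Here $\beta$ is $\min\{d,\log(|\mathcal X|K)\}+\log\frac1\delta$ plus a regularization term. They need only a sample of contexts, whereas we assume that $p$ is known. Li et al. (2022) give adaptive bounds with further factors of $\log(1/\epsilon)$. For a single context, Maiti et al. (2026) characterize static designs by a Gaussian width plus $d\log\frac1\delta$. Our linear bound allows random contexts, has no extra logarithms, and has confidence term $\min\{d,K\}\log\frac1\delta$.

Several of our tools are borrowed. Greedy sampling after an even exploration phase was shown to be sample optimal for selecting the best of many alternatives by Li, Fan and Hong (2023). Treating underestimation and overestimation separately follows the analysis of MOSS (Audibert and Bubeck, 2009). We use Grothendieck's inequality to combine errors across groups. The linear design modifies that of Kiefer and Wolfowitz (1960) with the weights used in robust estimation of scatter (Maronna, 1976), and the linear estimator is due to Lugosi and Mendelson (2019). The testing arguments in the lower bounds are standard. For product constructions in linear bandits, see Li, Wang and Zhou (2019).

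## 3 Equitable Policies and Their Loss

Contexts arrive independently from a known distribution $p$ on a finite set $\mathcal X$, with $p_{\min}=\min_xp_x>0$. There are $K\ge2$ actions. A policy $\pi$ takes action $k$ in context $x$ with probability $\pi_{xk}$.

Taking action $k$ in context $x$ reveals a fresh draw of $(Y^0,\dots,Y^L)$, with unknown means $\mu^\ell_{xk}$. The coordinate $Y^0$ is the reward. The other $L\ge0$ coordinates are outcomes whose disparities are penalized. Write $m^\ell_x(\pi)=\sum_k\pi_{xk}\mu^\ell_{xk}$.

Groups are nonempty subsets $g\subseteq\mathcal X$ and may overlap. Let $P_g$ be the probability of $g$, and let $w_g(x)=\mathbb 1\{x\in g\}/P_g-1$. For known weights $\lambda_{g\ell}\ge0$, the utility is

$$U(\pi)=\sum_xp_xm^0_x(\pi)-\sum_{\ell=1}^L\sum_g\lambda_{g\ell}\Big|\sum_xp_xw_g(x)m^\ell_x(\pi)\Big|-h(\pi).\tag{1}$$

Here $h$ is a known continuous convex function. Policies are restricted to a known nonempty compact convex set $\Pi$. Putting the budget in $\Pi$ and the spending penalties in $h$ recovers the general utility of Chohlas-Wood et al. Their sample complexity theorems concern $L=0$.

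Let $\pi^*$ maximize $U$ on $\Pi$. A *procedure* observes $n$ rounds and returns $\hat\pi\in\Pi$, with loss $\mathcal L=U(\pi^*)-U(\hat\pi)$. As in the earlier paper, $\Pi$ restricts the returned policy and not the experiment. A *static* procedure chooses its actions without looking at outcomes. An *adaptive* procedure may use them.

We assume that each $Y^\ell-\mu^\ell_{xk}$ is $1$-subGaussian and that $|\mu^\ell_{xk}|\le1$. The coordinates may depend on each other arbitrarily. If the noise and the means have scale $\sigma$, replace $\epsilon$ by $\epsilon/\sigma$.

The earlier Theorem 1 does not state a bound on the means, but a guarantee free of $p_{\min}$ requires one. A context of probability $1/(10n)$ is usually never seen, and with unbounded means it can cause any loss. Section 4.1 explains how to handle unbounded means.

## 4 Sharp Sample Complexity Bounds

We first write the absolute values in (1) as an optimization. For $u=(u_{g\ell})$ with entries in $[-1,1]$, define

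$$z^0_x(u)=1,\qquad z^\ell_x(u)=-\sum_gu_{g\ell}\lambda_{g\ell}w_g(x)\quad(\ell\ge1),\qquad W_x(u)=\sum_{\ell=0}^L|z^\ell_x(u)|.$$

Then $U(\pi)=F(m(\pi))-h(\pi)$, where

$$F(m)=\min_u\sum_{x,\ell}p_xz^\ell_x(u)m^\ell_x$$

is concave. For an array $e=(e^\ell_x)$, set

$$\|e\|=\max_u\sum_{x,\ell}p_x|z^\ell_x(u)|\,|e^\ell_x|.$$

This seminorm is nondecreasing in each $|e^\ell_x|$, and

$$|F(m)-F(m')|\le\|m-m'\|.\tag{2}$$

The following lemma extends Lemma 1 of Chohlas-Wood et al. to outcome penalties.

**Lemma 1.** *Let $\hat U$ be (1) computed from estimates $\hat\mu$, and let $\hat\pi$ maximize $\hat U$ on $\Pi$. With $e^\ell_x=\max_k|\hat\mu^\ell_{xk}-\mu^\ell_{xk}|$, we have $\mathcal L\le2\|e\|$.*

*Proof.* By (2), $|U(\pi)-\hat U(\pi)|\le\|e\|$ for every $\pi$. Apply this to $\pi^*$ and $\hat\pi$, and use $\hat U(\pi^*)\le\hat U(\hat\pi)$. ∎

### 4.1 Tabular Rewards

Throughout, write $D=\ln(1/\delta)$ and $a_x=np_x/K$. For $\kappa\ge1$, define

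$$R_\kappa=\max\Big\{\sum_xp_xW_x(u)\Delta_x\;:\;u,\ \ \Delta\in[0,1]^{\mathcal X},\ \ \sum_x(a_x\Delta_x^2-\kappa)_+\le D\Big\}.\tag{3}$$

One can read $\Delta_x$ as the error left in context $x$. Each context is allowed an error of $\sqrt{\kappa/a_x}$. Larger errors draw on a single allowance $D$ shared by all contexts.

**Theorem 1 (Tabular Rewards).** *Let $n\ge2$ and $0<\delta\le1/16$. Set $\kappa=1$ for adaptive procedures and $\kappa=\log_2K$ for static procedures. For each of the two types, and for all $p$, groups and penalty weights, the following hold.*

*(a) For every $\Pi$ and $h$, there is a procedure, not depending on $\delta$, that satisfies $\mathbb P(\mathcal L<100R_\kappa)\ge1-\delta$ on every instance.*

*(b) If $\Pi$ contains all policies and $h=0$, then every procedure has an instance with Gaussian noise on which $\mathbb P(\mathcal L>R_\kappa/40)>\delta$.*

The static procedure in (a) is the round-robin experiment of Chohlas-Wood et al., with sample means clipped to $[-1,1]$. The adaptive procedure is Algorithm 1 in Section 5. We have not optimized the constants. Appendices A–C contain the proof.

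To turn the theorem into a sample size, define

$$H=\max_u\sum_x\sqrt{p_x}\,W_x(u),\qquad V=\max_u\sum_xp_xW_x(u)^2.$$

**Corollary 1 (Sample Complexity).** *With $\kappa$ and $\delta$ as in Theorem 1, a loss of at most $\epsilon$ is attainable with probability $1-\delta$ whenever $n\ge2$ and*

$$n\ge 20000\,\frac{K(\kappa H^2+V\ln(1/\delta))}{\epsilon^2}.$$

*In the setting of Theorem 1(b), if $\epsilon\le\sqrt{p_{\min}}/80$, it is not attainable with $n\le K(\kappa H^2+V\ln(1/\delta))/(3200\epsilon^2)$.*

*Proof.* For $\Delta$ feasible in (3), put $y_x=(a_x\Delta_x^2-\kappa)_+$. Then $\Delta_x\le\sqrt{\kappa/a_x}+\sqrt{y_x/a_x}$ and $\sum_xy_x\le D$. Cauchy–Schwarz gives

$$R_\kappa\le\sqrt{K/n}\,(\sqrt\kappa H+\sqrt{VD})\le\sqrt{2K(\kappa H^2+VD)/n},$$

which proves the first claim.

If $n\ge K(\kappa+D)/p_{\min}$, both $\Delta_x=\sqrt{\kappa/a_x}$ and $\Delta_x=W_x(u)\sqrt{KD/(nV)}$ are feasible. Hence $R_\kappa^2\ge K(\kappa H^2+VD)/(2n)$. Since $H,V\ge1$, the condition on $\epsilon$ ensures that the largest $n$ in the second claim is in this range. Theorem 1(b) applies to that $n$, and therefore to every smaller one. ∎

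When $L=0$, we have $V=1$ and $H^2=(\sum_x\sqrt{p_x})^2\le|\mathcal X|$. For uniform $p$, taking $\Delta$ constant gives $R_\kappa\ge\min\{1,\sqrt{K(\kappa|\mathcal X|+D)/n}\}$. So for all $\epsilon\le1/40$, the worst-case sample complexities are

$$\Theta\Big(\frac{K(|\mathcal X|+\log(1/\delta))}{\epsilon^2}\Big)\ \text{(adaptive)},\qquad\Theta\Big(\frac{K(|\mathcal X|\log K+\log(1/\delta))}{\epsilon^2}\Big)\ \text{(static)}.$$

The upper bounds use $|\mu|\le1$ only to keep each estimate within $2$ of its target. Known intervals of length $2$ around the means serve equally well. If the means are unbounded, a round-robin pilot of $O(Kp_{\min}^{-1}\log(K|\mathcal X|(L+1)/\delta))$ rounds supplies such intervals with probability $1-\delta$. This extra cost does not depend on $\epsilon$.

### 4.2 The Price of Outcome Parity

Spending penalties do not enter (3), but outcome penalties do. As an illustration, take $L=1$ and uniform $p$, and suppose the groups partition $\mathcal X$ with every $P_g\le1/2$. Write $\lambda_g=\lambda_{g1}$ and $\Lambda=\sum_g\lambda_g$.

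For $x\in g$, the value $z^1_x(u)$ is $-u_g\lambda_g/P_g$ minus its population mean. So its mean absolute value is at most $2\Lambda$, and its mean square is at most $\sum_g\lambda_g^2/P_g$. Conversely, choose $u$ to be independent random signs. Conditioning on $u_g$ gives $\mathbb E|z^1_x(u)|\ge\lambda_g/(2P_g)$, so both bounds are attained within constant factors. For small $\epsilon$, the sample complexity is therefore of order

$$\frac K{\epsilon^2}\Big[\kappa(1+\Lambda)^2|\mathcal X|+\Big(1+\sum_g\frac{\lambda_g^2}{P_g}\Big)\log\frac1\delta\Big].$$

In this example the leading term depends only on the total penalty weight. The presence of small groups raises the cost of high confidence.

### 4.3 Linear Rewards

Now suppose in addition that $\mu^\ell_{xk}=\phi_{xk}^\top\theta^\ell$ for known features $\phi_{xk}\in\mathbb R^d$. Define

$$\Gamma=d\min\{d,\log_2K\}+\min\{d,K\}\ln\frac{L+1}\delta,\qquad S=\sum_{\ell=0}^L\max_u\Big(\sum_xp_xz^\ell_x(u)^2\Big)^{1/2}.$$

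When $L=0$, we have $S=1$.

**Theorem 2 (Linear Rewards).** *There are universal constants $c,C>0$ such that, for $n\ge2$ and $0<\delta\le1/16$, the following hold.*

*(a) For all features, $p$, $\Pi$ and $h$, some static procedure satisfies $\mathbb P(\mathcal L\le CS\sqrt{\Gamma/n})\ge1-\delta$ on every instance.*

*(b) Let $L=0$, $h=0$ and $d\ge2$, and let $\Pi$ contain all policies. There are a context distribution and features for which every adaptive procedure has an instance with $\mathbb P(\mathcal L>c\min\{1,\sqrt{\Gamma/n}\})>\delta$.*

The leverage requirement of the earlier Theorem 2 is replaced here by boundedness of the means. The bound does not depend on $|\mathcal X|$, on $\|\theta\|$ or on any condition number. Appendix D contains the proof.

## 5 Adaptively Learning at the Optimal Rate

The factor $\log K$ arises because a plug-in policy favors whichever actions were most overestimated. The following procedure corrects such errors by sampling the actions it currently favors.

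**Algorithm 1 (Explore, follow, average).** Set $T=\lfloor n/2\rfloor$ and $j_x=\max\{1,\lfloor Tp_x/(2K)\rfloor\}$.

1. *Estimates.* Divide the observations of each pair $(x,k)$, in order of arrival, into blocks of sizes $j_x,2j_x,4j_x,\dots$. Estimate its means from the last completed block, clipped to $[-1,1]$. Use $0$ if no block is complete.
2. *Explore.* For $T$ rounds, take the least-sampled action in the arriving context.
3. *Follow.* For $T$ further rounds, indexed by $t=1,\dots,T$, form the utility $\hat U_t$ from the current estimates $\hat\mu_t$. Choose $\pi_t\in\arg\max_\Pi\hat U_t$ and act according to $\pi_t$.
4. *Average.* Return $\bar\pi=T^{-1}\sum_t\pi_t$.

With a budget and spending penalties, step 3 solves the linear program of Chohlas-Wood et al. It uses no confidence bonuses.

Write $e^\ell_{txk}=|\hat\mu^\ell_{txk}-\mu^\ell_{xk}|$, and define

$$\alpha^\ell_x=\sum_k\pi^*_{xk}\max_te^\ell_{txk},\qquad\beta^\ell_x=\frac1T\sum_t\sum_k\pi_{t,xk}\,e^\ell_{txk}.$$

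**Lemma 2.** *The output of Algorithm 1 is feasible, and $\mathcal L\le\|\alpha\|+\|\beta\|$.*

*Proof.* Feasibility follows from convexity of $\Pi$. By (2), for every $t$,

$$U(\pi^*)\le\hat U_t(\pi^*)+\|\alpha\|\le\hat U_t(\pi_t)+\|\alpha\|.$$

Let $\hat m_t$ be $m$ computed from $\hat\mu_t$. Concavity of $F$, convexity of $h$ and (2) give

$$\frac1T\sum_t\hat U_t(\pi_t)\le F\Big(\frac1T\sum_t\hat m_t(\pi_t)\Big)-h(\bar\pi)\le U(\bar\pi)+\|\beta\|.\qquad∎$$

Neither array involves a maximum over actions. The weights in $\alpha$ are fixed before the experiment. The weights in $\beta$ are the probabilities with which actions are sampled, so a large error cannot carry weight for long without being corrected.

## 6 Discussion

For tabular rewards, formula (3) gives the statistical cost of the utilities in (1), and repeatedly solving the plug-in problem attains it. Spending parity leaves the worst-case rate unchanged. Outcome parity changes it by an amount determined by the groups and their weights.

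Some questions remain. Our upper bounds hold for every budget, but a very tight budget can make learning easier than (3) indicates. We count observations and not money spent, and we do not treat logistic rewards. In the linear model we prove optimality only for $L=0$, and we do not claim that the estimator is computationally efficient.

# Appendices

## A From Errors in Each Context to Utility

The seminorm $\|e\|$ maximizes over exponentially many sign patterns. We avoid a union bound by comparing it with a concave function of the squared errors.

We use Grothendieck's inequality in the following form. There is a constant $K_G<1.79$ (Krivine, 1979) such that, for every real matrix $A$ and all vectors $s_i,t_j$ in the unit ball of a real Hilbert space,

$$\sum_{i,j}A_{ij}\langle s_i,t_j\rangle\le K_G\max_{|\sigma_i|,|\tau_j|\le1}\sum_{i,j}A_{ij}\sigma_i\tau_j.$$

**Lemma 3.** *There is a continuous, concave, nondecreasing function $\Psi$ on nonnegative arrays such that $\|\sqrt v\|\le\Psi(v)\le K_G\|\sqrt v\|$, where the square root is entrywise.*

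*Proof.* Let $\mathcal S$ be the convex hull of the arrays $(z^\ell_x(u)^2)_{x,\ell}$ as $u$ varies. This set is compact. Define

$$\Psi(v)=\max_{s\in\mathcal S}\sum_{x,\ell}p_x\sqrt{s^\ell_xv^\ell_x}.$$

The sum is jointly concave in $(s,v)$, so $\Psi$ is concave. Continuity, monotonicity and the lower bound are immediate.

For the upper bound, write $s^\ell_x=\mathbb E_{u\sim\nu}z^\ell_x(u)^2$ for some distribution $\nu$. Fix $\ell\ge1$ and set $A_{xg}=p_x\sqrt{v^\ell_x}\,\lambda_{g\ell}w_g(x)$. In $L^2(\nu)$, take the functions $u\mapsto u_{g\ell}$ and the unit vectors in the directions of $-z^\ell_x$, using zero when $z^\ell_x=0$. Grothendieck's inequality gives

$$\sum_xp_x\sqrt{s^\ell_xv^\ell_x}\le K_G\max_u\sum_xp_x\sqrt{v^\ell_x}\,|z^\ell_x(u)|.$$

The same inequality is trivial for $\ell=0$. Different values of $\ell$ involve disjoint coordinates of $u$, so these maxima sum to $\|\sqrt v\|$. ∎

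Fix $\kappa\ge1$. Call an array $\vartheta\ge0$ *admissible* if $\vartheta_x:=\sum_\ell\vartheta^\ell_x\le1$ for every $x$, and write $|\vartheta|=\sum_x\vartheta_x$. Say that a nonnegative random array $\zeta$ has *level $c$* if

$$\mathbb E\exp(\langle\vartheta,\zeta\rangle/c)\le\exp(\kappa|\vartheta|)\quad\text{for every admissible }\vartheta.$$

By Hölder's inequality, levels add when arrays are added, whatever their dependence. The constant array $1$ has level $1$. A level for $\kappa=1$ is also a level for any larger $\kappa$.

**Lemma 4.** *Let $e$ be a random array with $(e^\ell_x)^2\le c$. If the array $(a_x(e^\ell_x)^2)$ has level $c$, then $\|e\|<2\sqrt c\,R_\kappa$ with probability at least $1-\delta$.*

*Proof.* Put $v=e^2/c$, whose entries lie in $[0,1]$. Let $\mathcal C$ be the compact convex set of arrays of the form $\tilde v^\ell_x=\tilde v_x\in[0,1]$ with $\sum_x(a_x\tilde v_x-\kappa)_+\le D$. By Lemma 3 and (3), $\Psi<2R_\kappa$ on $\mathcal C$.

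The set $\mathcal U=\{\Psi\ge2R_\kappa\}$ is nonempty, closed, convex and disjoint from $\mathcal C$. So there is an array $\gamma$ with

$$\langle\gamma,\cdot\rangle>M_0:=\max_{\tilde v\in\mathcal C}\langle\gamma,\tilde v\rangle\quad\text{on }\mathcal U.$$

Since $\mathcal U$ is closed under increasing entries, $\gamma\ge0$. If $\langle\gamma,v\rangle\le M_0$, then $\|\sqrt v\|\le\Psi(v)<2R_\kappa$. It therefore suffices to show that $\mathbb P(\langle\gamma,v\rangle\le M_0)\ge1-\delta$.

Write $\gamma_x=\sum_\ell\gamma^\ell_x$, $r_x=\gamma_x/a_x$ and $\mathcal B=\{x:a_x>\kappa\}$. In the variables $y_x=a_x\tilde v_x$, computing $M_0$ is a fractional knapsack problem. Each $y_x$ rises freely to $\min\{a_x,\kappa\}$, and further increases share the capacity $D$. By linear programming duality, for some $\tau\ge0$,

$$M_0=\sum_xr_x\min\{a_x,\kappa\}+\tau D+\sum_{x\in\mathcal B}(r_x-\tau)_+(a_x-\kappa).\tag{4}$$

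Let $\bar v_x=\sum_\ell\gamma^\ell_xv^\ell_x/\gamma_x\in[0,1]$, omitting contexts with $\gamma_x=0$. Then

$$\langle\gamma,v\rangle\le\sum_{x\notin\mathcal B}r_xa_x+\sum_{x\in\mathcal B}(r_x-\tau)_+a_x+\sum_{x\in\mathcal B}\min\{r_x,\tau\}\,a_x\bar v_x.\tag{5}$$

If $\tau>0$, apply the level assumption with

$$\vartheta^\ell_x=\mathbb 1\{x\in\mathcal B\}\,\frac{\gamma^\ell_x}{\gamma_x}\,\frac{\min\{r_x,\tau\}}\tau.$$

By Markov's inequality, with probability at least $1-\delta$ the last sum in (5) is at most $\kappa\sum_{\mathcal B}\min\{r_x,\tau\}+\tau D$. This bound also holds if $\tau=0$. Substituting it into (5) gives exactly the right side of (4). ∎

## B Proof of Theorem 1(a)

Realize the outcomes of each pair $(x,k)$ as an independent i.i.d. sequence, independent of the contexts and of the procedure's randomness. We use the fact that $\mathbb Ee^{\eta^2/4}\le\sqrt2$ for a $1$-subGaussian variable $\eta$. Since $T\ge n/3$ and $j_x\ge Tp_x/(4K)$, we have $a_x\le12j_x$.

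**Contexts with too few visits.** Let $I_x$ indicate that $x$ arrives fewer than $Kj_x$ times in the first $T$ rounds. If $I_x=0$, each action in $x$ receives at least $j_x$ observations in those rounds. We show that the array $(a_xI_x)$, constant in $\ell$, has level $18$.

Call $x$ *rare* if $Tp_x<2K$. For rare $x$ we have $a_x<6$, so these contexts contribute level $6$. For any other $x$, the event $I_x=1$ implies fewer than $Tp_x/2$ visits. For a set $Q$ of non-rare contexts, the binomial Chernoff bound and $K\ge2$ give

$$\mathbb P(I_x=1\text{ for all }x\in Q)\le\exp\Big(-\frac T8\sum_{x\in Q}p_x\Big)\le\prod_{x\in Q}e^{-a_x/12}.$$

Expanding the product over non-rare contexts,

$$\mathbb E\prod_x\big(1+(e^{\vartheta_xa_x/12}-1)I_x\big)\le\prod_x\big(1+(e^{\vartheta_xa_x/12}-1)e^{-a_x/12}\big)\le\prod_x(1+\vartheta_x)\le e^{|\vartheta|}.$$

The middle step uses $e^{\vartheta y}-1\le\vartheta(e^y-1)$ for $\vartheta\in[0,1]$. So these contexts contribute level $12$, as claimed.

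### B.1 The static procedure

Use round-robin sampling in all $n$ rounds. Estimate each mean by its clipped sample mean, or by $0$ if there are no observations. Let $e$ be as in Lemma 1, and take $\kappa=\log_2K$.

Condition on the contexts. The sample sizes are then fixed, and errors in different contexts are independent. If $I_x=0$, then $\mathbb E\exp(j_x(e^\ell_x)^2/4)\le\sqrt2K$, and hence

$$\mathbb E\exp(j_x(e^\ell_x)^2/5)\le(\sqrt2K)^{4/5}\le e^\kappa.$$

Hölder's inequality within each context and independence across contexts show that $((1-I_x)j_x(e^\ell_x)^2)$ has level $5$. Since $e^\ell_x\le2$,

$$a_x(e^\ell_x)^2\le4a_xI_x+12(1-I_x)j_x(e^\ell_x)^2.$$

The right side has level $72+60=132$. Lemmas 1 and 4 give $\mathcal L<4\sqrt{132}\,R_\kappa<100R_\kappa$ with probability at least $1-\delta$.

### B.2 The adaptive procedure

Take $\kappa=1$.

**One variable controls all blocks.** Fix $(x,k,\ell)$. For $i\ge0$, write the unclipped error of block $i$ as $\eta_i/\sqrt{2^ij_x}$. The $\eta_i$ are independent and $1$-subGaussian. Define

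$$Z^\ell_{xk}=\sum_{i\ge0}(\eta_i^2-2^i)_+.$$

Then

$$\mathbb Ee^{Z^\ell_{xk}/4}\le\prod_{i\ge0}\big(1+\sqrt2e^{-2^i/4}\big)\le e^3,$$

so $\mathbb Ee^{Z^\ell_{xk}/12}\le e$. These variables are independent across contexts. By Hölder's inequality within each context, for any fixed policy $\pi$,

$$\text{the array }Z(\pi)=\Big(\sum_k\pi_{xk}Z^\ell_{xk}\Big)\text{ has level }12.\tag{6}$$

Define the overshoot

$$o^\ell_{txk}=(1-I_x)\big((e^\ell_{txk})^2-1/j_x\big)_+\in[0,4].$$

If $I_x=0$, the estimate used at time $t$ comes from some block $i$. In that case $o^\ell_{txk}\le(\eta_i^2-2^i)_+/(2^ij_x)$. That estimate is replaced after at most $2^{i+1}j_x$ further observations of $(x,k)$. Writing $(X_t,A_t)$ for the context and action at time $t$, we conclude that

$$\max_to^\ell_{txk}\le\frac{Z^\ell_{xk}}{j_x},\qquad\sum_t\mathbb 1\{X_t=x,A_t=k\}\,o^\ell_{txk}\le2Z^\ell_{xk}.\tag{7}$$

**From realized to expected overshoot.** We claim that the array

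$$G^\ell_x=\frac{p_x}K\sum_t\sum_k\pi_{t,xk}\,o^\ell_{txk}$$

has level $96$. Fix an admissible $\vartheta$, and put

$$Q_t=\frac1{4K}\sum_\ell\vartheta^\ell_{X_t}\,o^\ell_{tX_tA_t}\in[0,1].$$

Let $\mathbb E_t$ denote expectation given the history before $X_t$ arrives. This history determines $\pi_t$ and $o_t$. Thus, using (7) for the inequality,

$$\sum_t\mathbb E_tQ_t=\tfrac14\langle\vartheta,G\rangle,\qquad\sum_tQ_t\le\tfrac12\langle\vartheta,Z(\pi^{\rm unif})\rangle,$$

where $\pi^{\rm unif}$ is the uniform policy.

Since $e^{-y}\le1-y/2$ on $[0,1]$, we have $\mathbb E_te^{-Q_t/6}\le e^{-\mathbb E_tQ_t/12}$. Therefore

$$\mathbb E\exp\Big(\frac1{12}\sum_t\mathbb E_tQ_t-\frac16\sum_tQ_t\Big)\le1.$$

Cauchy–Schwarz and (6) now give

$$\mathbb Ee^{\langle\vartheta,G\rangle/96}=\mathbb E\exp\Big(\frac1{24}\sum_t\mathbb E_tQ_t\Big)\le\Big(\mathbb E\exp\Big(\frac16\sum_tQ_t\Big)\Big)^{1/2}\le e^{|\vartheta|/2}.$$

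This proves the claim.

**Conclusion.** If $I_x=0$, Jensen's inequality and (7) give

$$(\alpha^\ell_x)^2\le\frac{1+Z(\pi^*)^\ell_x}{j_x},\qquad(\beta^\ell_x)^2\le\frac1{j_x}+\frac{K}{Tp_x}G^\ell_x.$$

In all cases $\alpha^\ell_x,\beta^\ell_x\le2$. Using $a_x\le12j_x$ and $n\le3T$,

$$a_x\big((\alpha^\ell_x)^2+(\beta^\ell_x)^2\big)\le8a_xI_x+24+12Z(\pi^*)^\ell_x+3G^\ell_x.$$

The right side has level $144+24+144+288=600$. Apply Lemma 4 to $e=\sqrt{\alpha^2+\beta^2}$. By Lemma 2, with probability at least $1-\delta$,

$$\mathcal L\le2\|e\|<4\sqrt{600}\,R_1<100R_1.\qquad∎$$

## C Proof of Theorem 1(b)

The hard instances place one policy at exact parity. At that policy every $u$ attains the minimum defining $F$, so we may use whichever $u$ gives the largest loss.

Fix $u$ and $\Delta\in[0,1]^{\mathcal X}$. Let $s^\ell_x\in\{\pm1\}$ be the sign of $z^\ell_x(u)$, chosen arbitrarily at zero. For $J\in\{0,1,\dots,K\}^{\mathcal X}$, let action $k$ in context $x$ produce

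$$Y^\ell=s^\ell_x\big(\eta-\Delta_x\mathbb 1\{k\ne J_x\}\big),\qquad\ell=0,\dots,L,$$

using one standard normal $\eta$ for all coordinates. Changing whether $k=J_x$ costs a Kullback–Leibler divergence of $\Delta_x^2/2$ per observation of $(x,k)$.

Put $\nu_x=p_xW_x(u)\Delta_x$ and $\nu=\sum_x\nu_x$. If no $J_x$ is zero, the policy that plays $J_x$ has $m=0$ and utility $0$. Evaluating the minimum in $F$ at $u$ gives

$$\mathcal L\ge-U(\hat\pi)\ge\Xi:=\sum_x\nu_x(1-\hat\pi_{xJ_x})\in[0,\nu].\tag{8}$$

**Case 1: $a_x\Delta_x^2\le\kappa/16$ for every $x$.** Draw $J$ uniformly from $\{1,\dots,K\}^{\mathcal X}$. Fix $x$ and the other coordinates of $J$. Let $\mathbb P_k$ be the law of the experiment when $J_x=k$, and let $q=K^{-1}\sum_{k\ge1}\mathbb E_k\hat\pi_{xk}$. We show that $q\le0.7$.

For any procedure, the chain rule gives

$$\frac1K\sum_{k\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_k)=\frac{a_x\Delta_x^2}2\le\frac\kappa{32}.$$

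If $\kappa=1$, Pinsker's inequality yields $q\le1/K+1/8\le5/8$. This covers adaptive procedures, and static procedures with $K=2$.

For a static procedure, the expected sample sizes do not depend on $J$. Hence the average of $\mathrm{KL}(\mathbb P_k\|\mathbb P_0)$ is also at most $\kappa/32$. This average bounds the mutual information between $J_x$ and the data. For $K\ge3$, Fano's inequality gives

$$q\le\frac{\kappa/32+\ln2}{\ln K}=\frac1{32\ln2}+\frac1{\log_2K}<0.7.$$

It follows that $\mathbb E\,\Xi\ge0.3\nu$. Since $\Xi\le\nu$, for $\nu>0$ we get $\mathbb P(\Xi>\nu/5)\ge1/8$. So some fixed $J$ has $\mathbb P(\mathcal L>\nu/5)\ge1/8>\delta$.

**Case 2: $\sum_xa_x\Delta_x^2\le D/16$.** Now let $\mathbb P_k$ be the law when $J_x=k$ for all $x$. The events

$$\mathcal E_k=\Big\{\sum_x\nu_x\hat\pi_{xk}>\nu/2\Big\},\qquad k=1,\dots,K,$$

are disjoint. Hence at least $K/2$ of them have $\mathbb P_0(\mathcal E_k)\le1/2$. Also $\sum_{k\ge1}\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le KD/32$, so one such $k$ has $\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\le D/16$.

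If $\mathbb P_k(\mathcal E_k^c)\le\delta$, data processing would give

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_k)\ge D/2-\ln2\ge D/4,$$

a contradiction. By (8), $\mathbb P_k(\mathcal L\ge\nu/2)>\delta$.

**Conclusion.** Let $(u,\Delta^*)$ attain (3), and set

$$\Delta'_x=\min\{\Delta^*_x,\sqrt{\kappa/a_x}\},\qquad\Delta''_x=\sqrt{((\Delta^*_x)^2-\kappa/a_x)_+}.$$

Then $\Delta'/4$ falls under Case 1, and $\Delta''/4$ falls under Case 2. Since $\Delta^*\le\Delta'+\Delta''$, one of these two choices has $\nu\ge R_\kappa/8$. The theorem follows. ∎

The same proof covers the natural case in which $L=1$ and the penalized outcome is the reward itself. Use the sign of $1+z^1_x(u)$ for both coordinates, which replaces $W_x(u)$ by $|1+z^1_x(u)|$. Since $|1+z|+|1-z|\ge1+|z|$, the better of $u$ and $-u$ loses at most a factor of $2$.

## D Proof of Theorem 2

Write $b=\min\{d,\log_2K\}$ and $k_0=\min\{d,K\}$. Below, $C$ denotes a universal constant that may change from line to line.

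### D.1 The upper bound

Restricting to their span, assume that the features span $\mathbb R^d$. We construct one static design. For each fixed $\ell$, which we drop from the notation, we then construct estimates such that

$$\sum_xp_x\max_k|\hat\mu_{xk}-\mu_{xk}|^2\le C(db+k_0D)/n\tag{9}$$

with probability at least $1-\delta$. Applying (9) with $\delta/(L+1)$ for each $\ell$, followed by Lemma 1 and Cauchy–Schwarz, proves part (a).

**A design with capped leverage.** Let $\tau=n/b$ and $\Sigma_0=K^{-1}\sum_{x,k}p_x\phi_{xk}\phi_{xk}^\top$. Boundedness of the means gives $\theta^\top\Sigma_0\theta\le1$. For $M\succ0$, write $\|v\|_M^2=v^\top Mv$ and set

$$q_x(M)=\frac12\max_k\|\phi_{xk}\|_M^2+\frac1{2K}\sum_k\|\phi_{xk}\|_M^2.$$

Let $\rho(q)=q$ for $q\le\tau$, and $\rho(q)=\tau+\tau\ln(q/\tau)$ otherwise. The function

$$-\ln\det M+\operatorname{tr}(M\Sigma_0)/n+\sum_xp_x\rho(q_x(M))$$

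is continuous. It tends to infinity as $M$ becomes singular or unbounded, so it has a minimizer $M$. Put $q_x=q_x(M)$ and $\omega_x=\rho'(q_x)=\min\{1,\tau/q_x\}$.

Since $\rho$ is concave, it lies below its tangents. Thus $M$ also minimizes the convex function obtained by replacing each $\rho(q_x(\cdot))$ with $\omega_xq_x(\cdot)$. The subgradient condition gives a policy $\pi$ such that $\pi_{xk}\ge1/(2K)$, $q_x=\sum_k\pi_{xk}\|\phi_{xk}\|_M^2$, and

$$\Sigma:=M^{-1}=\frac{\Sigma_0}n+\sum_{x,k}p_x\omega_x\pi_{xk}\phi_{xk}\phi_{xk}^\top.\tag{10}$$

We collect the data with $\pi$.

Multiplying (10) by $M$ and taking traces gives $\sum_xp_x\omega_xq_x\le d$. Call $x$ *regular* if $q_x\le\tau$. The other contexts have $\omega_xq_x=\tau$, so their total probability is at most $d/\tau=db/n$.

Define the seminorm $N$ by

$$N(v)^2=\sum_{x\text{ regular}}p_x\max_k(\phi_{xk}^\top v)^2.$$

The maximum is at most $2q_x\|v\|_\Sigma^2$. It is also at most $2K\sum_k\pi_{xk}(\phi_{xk}^\top v)^2$. Since $\omega_x=1$ on regular contexts, these two bounds give

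$$N(v)^2\le2k_0\|v\|_\Sigma^2.\tag{11}$$

**Moments.** From an observation $(X,A,Y)$, form $\xi=\omega_XM\phi_{XA}Y$. By (10), its mean is $\theta'=\theta-M\Sigma_0\theta/n$. Since $M\preceq n\Sigma_0^{-1}$, we have $\|\theta-\theta'\|_\Sigma^2\le1/n$. Since $\mathbb E[Y^2\mid X,A]\le2$, we also have $\mathbb E\xi\xi^\top\preceq2M$.

Let $\mathcal N=\{y:y^\top v\le N(v)\text{ for all }v\}$ be the dual ball of $N$. By (11),

$$\sup_{y\in\mathcal N}\operatorname{Var}(y^\top\xi)\le4k_0.\tag{12}$$

We next show that the average $\bar\xi$ of $n_1\ge n/2$ copies of $\xi$ satisfies

$$\mathbb EN(\bar\xi-\theta')\le C_0\sqrt{db/n}\tag{13}$$

for a universal constant $C_0$. If $b=d$, this follows from (11) and $\mathbb E\|\bar\xi-\theta'\|_\Sigma^2\le2d/n_1$.

Otherwise $b=\log_2K$. Write $\phi_{xk}^\top\xi=\chi Y$, where $\chi=\omega_X\phi_{xk}^\top M\phi_{XA}$. By (10), $\mathbb E\chi^2\le2q_x$. Since $\omega_X^2q_X\le\tau$, we have $|\chi|\le2\sqrt{q_x\tau}$. Also $\mathbb E[|Y|^j\mid X,A]\le C^jj!$. Thus, for $j\ge2$,

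$$\mathbb E|\phi_{xk}^\top\xi|^j\le C^jj!\,q_x(q_x\tau)^{(j-2)/2}.$$

Bernstein's inequality then shows that, for every $s>0$, with probability at least $1-2e^{-s}$,

$$|\phi_{xk}^\top(\bar\xi-\theta')|\le C\sqrt{q_x}\big(\sqrt{s/n}+\sqrt\tau\,s/n\big).$$

Taking a union bound over $k$ and integrating the tail gives

$$\mathbb E\max_k(\phi_{xk}^\top(\bar\xi-\theta'))^2\le Cq_x\Big(\frac bn+\frac{\tau b^2}{n^2}\Big)=\frac{2Cq_xb}n.$$

Summing over regular contexts proves (13).

**The estimator.** We reproduce the median-of-means argument of Lugosi and Mendelson (2019). Let $B=\lceil8D\rceil$. If $n<B$, then (9) holds for any estimates in $[-1,1]$. Otherwise, form $B$ disjoint batches of size $n'=\lfloor n/B\rfloor$, with means $\xi_1,\dots,\xi_B$. Together they contain at least $n/2$ observations. Set

$$r=16\sqrt{k_0/n'}+64C_0\sqrt{db/n}.$$

Call $v$ *central* if, for every $y\in\mathcal N$, more than half of the batches satisfy $|y^\top(\xi_i-v)|<r$. Any two central points are within $2r$ in $N$, since for each $y$ they share such a batch. Let $\hat\theta$ be a central point, or $0$ if there is none.

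To see that $\theta'$ is usually central, put $\psi(t)=\min\{1,(2|t|/r-1)_+\}$ and

$$f=\sup_{y\in\mathcal N}\frac1B\sum_i\psi\big(y^\top(\xi_i-\theta')\big).$$

By Chebyshev's inequality and (12), each summand has expectation at most $16k_0/(n'r^2)\le1/16$. The function $\psi$ is $(2/r)$-Lipschitz. Symmetrization, contraction and desymmetrization, together with (13), give

$$\mathbb Ef\le\frac1{16}+\frac8r\,\mathbb EN\Big(\frac1B\sum_i\xi_i-\theta'\Big)\le\frac3{16}.$$

Changing one batch changes $f$ by at most $1/B$. By the bounded differences inequality, $\mathbb P(f\ge1/2)\le e^{-B/8}\le\delta$. When $f<1/2$, the point $\theta'$ is central, and so

$$N(\hat\theta-\theta)\le2r+\sqrt{2k_0/n}.$$

Finally, let $\hat\mu_{xk}$ be $\phi_{xk}^\top\hat\theta$ clipped to $[-1,1]$. The left side of (9) is at most $N(\hat\theta-\theta)^2+4db/n$. This proves (9).

### D.2 The lower bound

We give one construction for each term of $\Gamma$ and use whichever term is larger. In both, any surplus actions duplicate existing ones.

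For the confidence term, take one context whose features are $k_0\ge2$ coordinate vectors. This is a tabular problem with $k_0$ actions. By Theorem 1(b), the loss exceeds $\frac1{40}\min\{1,\sqrt{k_0D/n}\}$ with probability greater than $\delta$.

For the other term, let $q=\lfloor b\rfloor$ and take $n_0=\lfloor d/q\rfloor$ equally likely contexts. Give each context its own block of $q$ coordinates, and let its features be the $2^q\le K$ sign vectors on that block. Use standard Gaussian noise. Draw the used coordinates of $\theta$ independently and uniformly from $\{\pm\Delta\}$, where

$$\Delta=\min\{1/q,\sqrt{n_0/(16n)}\}.$$

All means then lie in $[-1,1]$.

Flipping one coordinate of $\theta$ changes the law of any experiment by a divergence of $2\Delta^2n/n_0\le1/8$. By Pinsker's inequality, the returned policy chooses each sign incorrectly with average probability at least $3/8$. The loss therefore lies in $[0,2q\Delta]$ and has mean at least $\frac38\cdot2q\Delta$. Hence, for some $\theta$,

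$$\mathbb P(\mathcal L>q\Delta/2)\ge1/6>\delta.$$

Since $q^2n_0\ge db/4$, we have $q\Delta\ge\frac18\min\{1,\sqrt{db/n}\}$. This proves part (b). ∎
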